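\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cantell}{\mathit{CanTell}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Decentralized Observers: How Much Memory It Takes to Tell}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

An agent that monitors a system from a small device can retain little of what it has seen. Once we know that a group of agents sees enough to classify the behaviors of a plant, we need to know how much each agent must remember. We study this question for the {\em at least one can tell} (OCT) condition of Tripakis and Rudie~\cite{TR}. Let the plant $L$ and its good behaviors $K\subseteq L$ be given by deterministic automata with $p$ and $m$ states. Tripakis and Rudie show that finite-state observers exist under OCT, by a construction that gives a bound of $pm+m$ bits per observer. They leave open whether observers can be built in polynomial time, and expect that they cannot.

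We prove lower bounds that apply to {\em every} correct choice of observers, and upper bounds that match them to the precision stated below. All results concern the worst case over instances satisfying OCT.
\begin{itemize}
\item For an unrestricted plant ($L=\Sigma^*$) and two agents, $(1+o(1))\sqrt{2m}$ bits are necessary and sufficient (Theorems~\ref{thm_two_lower} and~\ref{thm_two}). The observers of~\cite{TR} can need $m-3$ bits here, even after minimization. The saving comes from letting an agent remain silent although it can tell.
\item For an unrestricted plant and three or more agents, $m-5$ bits are necessary and $m$ suffice (Theorem~\ref{thm_three}). The square root survives when the agents' alphabets have a join tree of bounded degree (Theorem~\ref{thm_tree}).
\item For arbitrary plants, at least two agents, and $p,m\ge 55$, the answer is $\Theta(p+m)$ bits (Theorems~\ref{thm_upper} and~\ref{thm_lower}). The leading constant tends to $1$ when one of $p,m$ is negligible compared to the other. When $p=m$ it lies between $1.09$ and $1.86$.
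\end{itemize}
The lower bounds use fixed alphabets. In particular, they rule out polynomial-time construction of the observer automata, already for two agents, four events and an unrestricted plant.

\section{Background}

We model discrete-event systems by regular languages, and refer to~\cite{HU} for standard facts about automata.

\subsection{Preliminaries}

Let $\Sigma$ be a finite alphabet and let $\epsilon$ be the empty word. For $\Sigma_i\subseteq\Sigma$, the {\em projection} $P_i:\Sigma^*\to\Sigma_i^*$ erases the letters outside $\Sigma_i$. All deterministic finite automata (DFAs) are complete. We write $q\cdot\rho$ for the state reached from $q$ by reading $\rho$. We set $[q]=1$ if $q$ is accepting and $[q]=0$ otherwise. The base of $\log$ is $2$.

Let $\Sigma_0=\Sigma_1\cap\Sigma_2$. Words $\sigma_1\in\Sigma_1^*$ and $\sigma_2\in\Sigma_2^*$ with $P_0(\sigma_1)=P_0(\sigma_2)$ can be {\em merged} into a word $\rho$ with $P_1(\rho)=\sigma_1$ and $P_2(\rho)=\sigma_2$. To do so, write down the common letters, and fill each gap (including the two ends) first with the corresponding letters of $\sigma_1$ and then with those of $\sigma_2$.

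A {\em biclique} of a bipartite graph is a pair $(A,B)$ of nonempty vertex sets, one from each side, with every vertex of $A$ adjacent to every vertex of $B$. It is {\em maximal} if neither set can be enlarged. In that case each set consists of the common neighbors of the other, so either set determines the biclique.

\subsection{Previous work: at least one can tell (OCT)}

An {\em instance} consists of regular languages $K\subseteq L\subseteq\Sigma^*$ and subalphabets $\Sigma_1,\ldots,\Sigma_n$, one per agent. Words in $K$ are {\em good} and words in $L-K$ are {\em bad}. Throughout, $A_K$ and $A_L$ are DFAs for $K$ and $L$ with at most $m$ and $p$ states, respectively.

\begin{definition}[OCT~\cite{TR}]
For $\rho\in L$, agent $i$ {\em can tell at} $\rho$, written $\cantell(i,\rho)$, if $P_i(\rho)\notin P_i(K)\cap P_i(L-K)$. The instance satisfies OCT if
$$\forall\rho\in L:\exists i\in\{1,\ldots,n\}:\cantell(i,\rho).$$
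\end{definition}

\begin{definition}[Solution; the ALTOCT condition of~\cite{TR}]
Functions $f_i:\Sigma_i^*\to\{Y,N,U\}$, for $i=1,\ldots,n$, form a {\em solution} if, for every $\rho\in L$:
\begin{itemize}
\item for all $i$, $f_i(P_i(\rho))=Y$ implies that $\rho$ is good, and $f_i(P_i(\rho))=N$ implies that $\rho$ is bad;
\item for some $i$, $f_i(P_i(\rho))\ne U$.
\end{itemize}
An {\em observer} for $f_i$ is a DFA over $\Sigma_i$ with labeled states, in which each word $\sigma$ leads to a state labeled $f_i(\sigma)$.
\end{definition}

By \cite[Theorems 4 and 7]{TR}, a solution exists iff OCT holds, and then there is one with finite-state observers. The solution used there, which we call {\em canonical}, answers $Y$ on $P_i(K)-P_i(L-K)$, answers $N$ on $P_i(L-K)-P_i(K)$, and answers $U$ elsewhere. Its observer is the product of DFAs for $P_i(K)$ and $P_i(L-K)$. Since $L-K$ has a DFA with $pm$ states, the subset construction bounds the size of this observer by $2^{pm+m}$.

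\subsection{The memory of observers}

An instance may have many solutions, and we are interested in the cheapest.

\begin{definition}[Memory]
The {\em memory} of an instance satisfying OCT is the least real number $b$ such that some solution has observers with at most $2^b$ states each. We let $M_n(p,m)$ be the largest memory of such an instance with $n$ agents, over any alphabet, in which $L$ and $K$ have DFAs with at most $p$ and $m$ states.
\end{definition}

To bound the memory from below, we need words on which all solutions agree.

\begin{lemma}
\label{lem_forced}
Let $f_1,\ldots,f_n$ be a solution.
\begin{enumerate}
\item Let $\rho\in L$. If agent 1 cannot tell at $\rho$, then $f_1(P_1(\rho))=U$. If no other agent can tell at $\rho$, then $f_1(P_1(\rho))\ne U$.
\item Suppose that $0,1\in\Sigma_1$ and that, for all $s\in\{0,1\}^*$ of length at least $t$, we have $f_1(s)=U$ iff the $t$-th last bit of $s$ is $1$. Then every observer for $f_1$ has at least $2^t$ states.
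\end{enumerate}
\end{lemma}
\begin{proof}
An agent that cannot tell makes an observation shared by a good and a bad word, so it must answer $U$. Since not all agents answer $U$, the first claim follows. For the second, if two words of $\{0,1\}^t$ differ in position $j$, then $f_1$ distinguishes them after $0^{j-1}$ is appended. They must therefore lead to different states.
\end{proof}

In all our examples both good and bad words exist, so an agent with an empty alphabet can never tell. By adding such agents, each lower bound extends to every larger $n$.

\section{Unrestricted Plants: {\em The Square-Root Law}}

In this section $L=\Sigma^*$. This is the case $p=1$, apart from the trivial plant $L=\emptyset$. We write $\chi(\rho)=1$ if $\rho\in K$ and $\chi(\rho)=0$ otherwise. Until Section~\ref{sec_more} there are two agents, and $\Sigma_0=\Sigma_1\cap\Sigma_2$.

\subsection{A lower bound for two agents}

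In the following example each agent has a private event that starts a timer. The automaton for $K$ stores both timers, but need not store which agent started which.

\begin{theorem}
\label{thm_two_lower}
$M_2(1,m)\ge\sqrt{2m}-6$, already over an alphabet of four letters.
\end{theorem}
\begin{proof}
We may assume that $t=\lfloor\sqrt{2m}\rfloor-5$ is positive. Let $\Sigma=\{0,1,a,b\}$, $\Sigma_1=\{0,1,a\}$ and $\Sigma_2=\{0,1,b\}$. Let $K_a$ be the set of words that contain $a$ and in which the bits after the first $a$ spell a word of $0\{0,1\}^{t-1}$. Define $K_b$ in the same way, using $b$ and $1\{0,1\}^{t-1}$. Put $K=K_a\cup K_b$.

Agent 1 sees whether a word is in $K_a$, agent 2 sees whether it is in $K_b$, and both see the bits. If the $t$-th last bit exists and equals $1$, then the bits exclude $K_a$, and agent 2 can tell. Otherwise they exclude $K_b$, and agent 1 can tell. So OCT holds.

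Let $s\in\{0,1\}^*$ have length at least $t$. This word is bad. If its $t$-th last bit is $0$, inserting $a$ just before that bit makes it good, so agent 2 cannot tell at $s$. If the bit is $1$, inserting $b$ shows that agent 1 cannot tell. By Lemma~\ref{lem_forced}, the first observer of every solution has at least $2^t$ states.

It remains to build $A_K$. For each of $a,b$ it stores a phase: {\em absent}, {\em pending} (no bit has followed the first occurrence), or {\em done}. It also stores a set $C\subseteq\{1,\ldots,t\}$, initially empty. On reading a bit, it increments the elements of $C$ and discards $t+1$. It then inserts $1$ if $a$ is pending and the bit is $0$, or if $b$ is pending and the bit is $1$. Finally, all pending letters become done. It accepts iff $t\in C$. Since $|C|$ is at most the number of done letters, the number of states is at most
$$4+4(1+t)+\Big(1+t+\binom t2\Big)=\frac{t^2+9t+18}{2}\le\frac{(t+5)^2}{2}\le m.$$
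\end{proof}

We now show that the constant $\sqrt2$ cannot be increased.

\subsection{Arbiters}

The agents will use the events that they both see to agree on which of them answers.

\begin{definition}[Arbiter]
Agent $i\in\{1,2\}$ is {\em in charge of} $s\in\Sigma_0^*$ if $\chi(\rho)=\chi(P_i(\rho))$ for all $\rho\in\Sigma^*$ with $P_0(\rho)=s$. An {\em arbiter} is a DFA over $\Sigma_0$ with states labeled $1$ or $2$, in which every $s$ leads to the label of an agent in charge of $s$.
\end{definition}

\begin{lemma}
\label{lem_charge}
If $L=\Sigma^*$ and OCT holds for two agents, then some agent is in charge of each $s\in\Sigma_0^*$.
\end{lemma}
\begin{proof}
Suppose that, for both $i=1$ and $i=2$, agent $i$ cannot tell at some $\rho_i\in P_0^{-1}(s)$. Merging $P_1(\rho_1)$ and $P_2(\rho_2)$ gives a word of $L$ at which neither can tell, contrary to OCT. So some agent $i$ can tell at every $\rho\in P_0^{-1}(s)$. The words $\rho$ and $P_i(\rho)$ look the same to this agent, so $\chi(\rho)=\chi(P_i(\rho))$.
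\end{proof}

The states of our arbiter will be maximal bicliques in graphs of the following kind.

\begin{definition}[Union graph]
Let $\cA,\cB,\cC$ be families of sets. Their {\em union graph} is the bipartite graph with sides $\cA$ and $\cB$ in which $a\in\cA$ and $b\in\cB$ are adjacent iff
$$a\cap b=\emptyset\quad\land\quad a\cup b\in\cC.$$
We let $\beta(m)$ be the largest number of maximal bicliques of a union graph with $|\cA|,|\cB|,|\cC|\le m$.
\end{definition}
\noindent
The member sets may be infinite. A set that belongs to both $\cA$ and $\cB$ gives one vertex on each side.

\begin{lemma}
\label{lem_arbiter}
If $L=\Sigma^*$ and OCT holds for two agents, then there is an arbiter with at most $m\,\beta(m)$ states.
\end{lemma}
\begin{proof}
Let $A_K$ have state set $Q$ and initial state $q_0$. For $q,r\in Q$ and $i\in\{1,2\}$ define
\begin{align*}
\Delta_i(q,r)&=\{\rho\in\Sigma^*\mid [r\cdot P_i(\rho)]\ne[q\cdot P_0(\rho)]\},\\
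\Delta(q,r)&=\{\rho\in\Sigma^*\mid [r\cdot\rho]\ne[q\cdot P_0(\rho)]\}.
\end{align*}
Let $G_q$ be the bipartite graph on two copies of $Q$ in which $(r_1,r_2)$ is an edge iff $\Delta_1(q,r_1)$ and $\Delta_2(q,r_2)$ are disjoint and their union is $\Delta(q,r)$ for some $r\in Q$. This is a union graph of three families of at most $m$ sets, with some vertices possibly duplicated. A maximal biclique contains all copies of a vertex or none, so $G_q$ has at most $\beta(m)$ maximal bicliques.

\medskip\noindent\underline{The initial edge.}
We claim that
\begin{equation}
\label{eq_initial}
\Delta(q_0,q_0)\mbox{ is the disjoint union of }\Delta_1(q_0,q_0)\mbox{ and }\Delta_2(q_0,q_0).
\end{equation}
Take any $\rho$ and let $s=P_0(\rho)$. By Lemma~\ref{lem_charge} and symmetry, assume that agent 1 is in charge of $s$. Then $\chi(P_2(\rho))=\chi(P_1(P_2(\rho)))=\chi(s)$, so $\rho\notin\Delta_2(q_0,q_0)$. Also $\chi(\rho)=\chi(P_1(\rho))$, so $\rho\in\Delta(q_0,q_0)$ iff $\rho\in\Delta_1(q_0,q_0)$. This proves~(\ref{eq_initial}). In particular, $(q_0,q_0)$ is an edge of $G_{q_0}$.

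\medskip\noindent\underline{Moving a biclique.}
For $u\in\Sigma^*$, the quotient operation $W\mapsto\{\rho\mid u\rho\in W\}$ preserves disjoint unions. It sends $\Delta_i(q,r)$ to $\Delta_i(q\cdot P_0(u),r\cdot P_i(u))$, and $\Delta(q,r)$ to $\Delta(q\cdot P_0(u),r\cdot u)$. Thus, if $(r_1,r_2)$ is an edge of $G_q$, then $(r_1\cdot P_1(u),r_2\cdot P_2(u))$ is an edge of $G_{q\cdot P_0(u)}$. For $A\subseteq Q$ and $s\in\Sigma_0^*$ put
$$R_i(A,s)=\{r\cdot\sigma\mid r\in A,\ \sigma\in\Sigma_i^*,\ P_0(\sigma)=s\}.$$
Any two words $\sigma_1\in\Sigma_1^*$ and $\sigma_2\in\Sigma_2^*$ that project to $s$ can be merged into a single word $u$. Hence, if $(A,B)$ is a biclique of $G_q$, then $(R_1(A,s),R_2(B,s))$ is a biclique of $G_{q\cdot s}$.

\medskip\noindent\underline{The automaton.}
Its states are the triples $(q,A,B)$ with $(A,B)$ a maximal biclique of $G_q$. Fix a rule that enlarges each biclique to a maximal one. The initial state consists of $q_0$ and the enlargement of $(R_1(\{q_0\},\epsilon),R_2(\{q_0\},\epsilon))$. On a letter $e\in\Sigma_0$, the state $(q,A,B)$ moves to $q\cdot e$ with the enlargement of $(R_1(A,e),R_2(B,e))$. The maps $R_i$ are monotone in their first argument, and $R_i(R_i(A,s),e)=R_i(A,se)$. By induction, the state $(q,A,B)$ reached by $s$ satisfies
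\begin{equation}
\label{eq_invariant}
q=q_0\cdot s,\qquad A\supseteq R_1(\{q_0\},s),\qquad B\supseteq R_2(\{q_0\},s).
\end{equation}

Label $(q,A,B)$ with $1$ if $[r]=[q]$ for all $r\in B$, and with $2$ otherwise. Let $s$ lead to this state and let $P_0(\rho)=s$. There are two cases:
\begin{itemize}
\item The label is $1$. By~(\ref{eq_invariant}), $q_0\cdot P_2(\rho)\in B$, so $\chi(P_2(\rho))=\chi(s)$. By~(\ref{eq_initial}), $\chi(\rho)\ne\chi(s)$ iff $\chi(P_1(\rho))\ne\chi(s)$. Therefore $\chi(\rho)=\chi(P_1(\rho))$.
\item The label is $2$. Then $\epsilon\in\Delta_2(q,r_2)$ for some $r_2\in B$. By disjointness, $\epsilon\notin\Delta_1(q,r)$, that is, $[r]=[q]$, for all $r\in A$. The argument of the first case now gives $\chi(\rho)=\chi(P_2(\rho))$.
\end{itemize}
So the automaton is an arbiter.
\end{proof}

\subsection{Counting maximal bicliques}

A union graph can have far more than $m$ edges: the subsets of a $k$-element set give $m=2^k$ and $3^k$ edges. We show, however, that in a nearly complete part of the graph, most edges of a suitable sample share their union with at most one other such edge. This is the source of the factor $2$ in $\sqrt{2m}$.

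Fix a union graph with $|\cA|,|\cB|,|\cC|\le m$, and let
$$\delta=m^{-1/3},\qquad t=\big\lceil\sqrt{2m}+3m^{1/3}\big\rceil.$$
Call a pair $\cX\subseteq\cA$, $\cY\subseteq\cB$ {\em dense} if every vertex of $\cX$ has at most $\delta|\cY|$ non-neighbors in $\cY$, and every vertex of $\cY$ has at most $\delta|\cX|$ non-neighbors in $\cX$.

\begin{lemma}
\label{lem_dense}
For all sufficiently large $m$, every dense pair satisfies $\min(|\cX|,|\cY|)<t$.
\end{lemma}
\begin{proof}
Suppose that $|\cX|,|\cY|\ge t$. Let $W=(\bigcup\cX)\cap(\bigcup\cY)$ be the set of elements used on both sides, and write $d^\circ=d\cap W$. Let $a\in\cX$, $b\in\cY$, and let $d$ be a vertex of $\cX$ or $\cY$. Call the triple $(a,b,d)$ {\em split} if
$$d^\circ\subseteq a\cup b,\qquad d^\circ\not\subseteq a,\qquad d^\circ\not\subseteq b.$$

We count the split triples with $d\in\cX$. There are $|\cY|$ choices of $b$. The set $d$ meets $b$, so it is a non-neighbor of $b$, which leaves at most $\delta|\cX|$ choices of $d$. Given $b$ and $d$, fix $z\in d^\circ-b$. Since $z\in W$, we can also fix $b_0\in\cY$ containing $z$. The set $a$ must contain $z$, so it is a non-neighbor of $b_0$, which leaves at most $\delta|\cX|$ choices of $a$. Hence there are at most $\delta^2|\cX|^2|\cY|$ such triples, and $d\ne a$ in each of them. The count for $d\in\cY$ is symmetric.

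Choose $t$-element subfamilies $\cX'\subseteq\cX$ and $\cY'\subseteq\cY$ uniformly and independently. A split triple with $d\in\cX$ lies in the sample with probability at most $t^3/(|\cX|^2|\cY|)$. So in expectation the sample contains at most $2\delta^2t^3$ split triples of either kind, and at most $\delta t^2$ nonadjacent pairs. Call $(a,b)\in\cX'\times\cY'$ {\em clean} if it is an edge and no vertex $d$ of the sample makes $(a,b,d)$ split. Fix a sample with at least $t^2-\delta t^2-2\delta^2t^3$ clean pairs.

We claim that each $c\in\cC$ is the union of at most two clean pairs. Let $(a,b)$ and $(a_1,b_1)$ be clean pairs with union $c$. An element outside $W$ is used on at most one side, so $a-W=a_1-W$ and $b-W=b_1-W$. Since $(a,b)$ is clean, each of $a_1^\circ,b_1^\circ$ is contained in $a^\circ$ or in $b^\circ$. Since $(a_1,b_1)$ is clean, the same holds with the pairs exchanged. These two partitions of $c^\circ$ refine each other, so they have the same nonempty blocks. Thus $(a_1^\circ,b_1^\circ)$ is $(a^\circ,b^\circ)$ or $(b^\circ,a^\circ)$, which proves the claim.

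It follows that
$$2m\ \ge\ t^2-\delta t^2-2\delta^2t^3\ =\ 2m+6\sqrt2\,m^{5/6}-4\sqrt2\,m^{5/6}+O(m^{2/3}),$$
which is false for large $m$.
\end{proof}

To pass from dense pairs to all bicliques we use a branching argument in the style of Kleitman and Winston~\cite{KW}.

\begin{lemma}
\label{lem_count}
$\log\beta(m)\le\sqrt{2m}+O(m^{1/3}\log^2m)$.
\end{lemma}
\begin{proof}
Build a binary tree of pairs $(\cX,\cY)$, with root $(\cA,\cB)$, in which the dense pairs are the leaves. At a pair that is not dense, choose an offending vertex. Say it is $a\in\cX$; the other case is symmetric. The first child is obtained by deleting $a$ from $\cX$. The second is obtained by deleting all non-neighbors of $a$ from $\cY$. A biclique contained in $(\cX,\cY)$ is contained in the first child if it omits $a$, and in the second if it includes $a$. So every biclique is contained in a leaf.

Each step deletes a vertex, so the depth is at most $2m$. A step to a second child multiplies the size of a nonempty side by less than $1-\delta$. A path therefore has at most $h=2(1+\delta^{-1}\ln m)$ such steps. A leaf is determined by the positions of these steps, so there are at most $(2m+1)^h=2^{O(m^{1/3}\log^2m)}$ leaves.

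A maximal biclique of the whole graph is determined by either of its two sets. By Lemma~\ref{lem_dense}, for large $m$ each leaf contains at most $2^t$ of them.
\end{proof}

\subsection{The memory of two agents}

\begin{theorem}
\label{thm_two}
For two agents and an unrestricted plant,
$$\sqrt{2m}-6\ \le\ M_2(1,m)\ \le\ \sqrt{2m}+O(m^{1/3}\log^2m).$$
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm_two_lower}. For the upper bound, observer $i$ runs $A_K$ on its observation $P_i(\rho)$, and runs the arbiter of Lemma~\ref{lem_arbiter} on $P_0(\rho)$. If the arbiter's label is $i$, it answers $Y$ or $N$ according to $\chi(P_i(\rho))$. Otherwise it answers $U$. Exactly one observer answers $Y$ or $N$, and it is correct because that agent is in charge. Each observer has at most $m^2\beta(m)$ states, and Lemma~\ref{lem_count} applies.
\end{proof}

The construction is effective. For a given $r$, the condition defining an edge of $G_q$ is an emptiness test on four copies of $A_K$, which read $\rho$, $P_0(\rho)$, $P_1(\rho)$ and $P_2(\rho)$. Bicliques can be enlarged greedily. Each transition is thus computable in polynomial time, and over a fixed alphabet the observers can be built in time $2^{(1+o(1))\sqrt{2m}}$.

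Minimizing the canonical observers does not achieve this bound. Take $\Sigma=\Sigma_2=\{0,1,b\}$, $\Sigma_1=\{0,1\}$ and $K=\{0,1\}^*b1\{0,1\}^{t-1}$, which has a DFA with $m=t+3$ states. The canonical $f_1$ satisfies the hypothesis of Lemma~\ref{lem_forced}(2), so it needs $2^{m-3}$ states.

\subsection{More than two agents}
\label{sec_more}

A {\em join tree}~\cite{BFMY} for $\Sigma_1,\ldots,\Sigma_n$ is a tree on the agents in which, for every letter, the agents that see it form a connected (possibly empty) subtree. When there is one, arbiters between neighbors are enough.

\begin{theorem}
\label{thm_tree}
Let $L=\Sigma^*$ and let OCT hold for $n\ge2$ agents whose alphabets have a join tree of maximum degree $d$. Then the memory of the instance is at most $d\big(\sqrt{2m}+O(m^{1/3}\log^2m)\big)$.
\end{theorem}
\begin{proof}
For an edge $\{i,j\}$, let $\Gamma_{ij}$ be the union of the alphabets of the agents on $i$'s side of that edge. The join tree property gives $\Gamma_{ij}\cap\Gamma_{ji}=\Sigma_i\cap\Sigma_j$. Each $\Sigma_k$ is contained in $\Gamma_{ij}$ or in $\Gamma_{ji}$, and an agent that can tell can still do so with a larger alphabet. So OCT holds for the two alphabets $\Gamma_{ij},\Gamma_{ji}$. Lemma~\ref{lem_arbiter} gives an arbiter over $\Sigma_i\cap\Sigma_j$, which both $i$ and $j$ can run. Given $\rho$, direct the edge towards the side that this arbiter selects.

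Observer $i$ runs $A_K$ on $P_i(\rho)$, together with the arbiters of the edges at $i$. It answers according to $\chi(P_i(\rho))$ if all those edges point to $i$, and answers $U$ otherwise. Every orientation of a finite tree has a sink, so some observer answers $Y$ or $N$.

Suppose that $i$ is a sink. Project $\rho$ onto $\Gamma_{ij}$ for each neighbor $j$ in turn. No step changes the projection onto $\Sigma_i$, so the edges at $i$ keep their directions, and hence no step changes $\chi$. A letter outside $\Sigma_i$ is seen in at most one branch at $i$, so $\bigcap_j\Gamma_{ij}=\Sigma_i$. The final word is therefore $P_i(\rho)$, and the answer is correct. Each observer has at most $m(m\beta(m))^d$ states, and Lemma~\ref{lem_count} applies.
\end{proof}

Without a join tree, three agents already force the full cost of the subset construction, up to a factor of $32$ in the number of states.

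\begin{theorem}
\label{thm_three}
For every $n\ge3$ we have $m-5\le M_n(1,m)\le m$. The lower bound holds over five letters.
\end{theorem}
\begin{proof}
When $L=\Sigma^*$, the canonical answer depends only on the set of states of $A_K$ compatible with the observation. The subset construction gives the upper bound.

For the lower bound, assume that $t=m-5$ is positive. Let $\Sigma=\{0,1,a,b,c\}$, with $\Sigma_1=\Sigma-\{b\}$, $\Sigma_2=\Sigma-\{a\}$ and $\Sigma_3=\Sigma-\{c\}$. Put
$$R=\{0,1\}^*\{a0,b1\}\{0,1\}^{t-1},\qquad K=R\cup\Sigma^*c\Sigma^*.$$
A DFA for $K$ has an initial state, two states for having just read $a$ or $b$, $t$ counting states, a failure state that is left only on $c$, and an accepting sink. This makes $m$ states.

We check OCT at a word $\rho$:
\begin{itemize}
\item $\rho$ contains $c$. Then agent 1 can tell.
\item $\rho\in R$. Every other word with the same projection onto $\Sigma_3$ contains $c$, so agent 3 can tell.
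\item $\rho$ is bad. Suppose that neither agent 1 nor agent 2 can tell. Then there are good words $\rho_1,\rho_2$ with $P_i(\rho_i)=P_i(\rho)$. They contain no $c$, so both lie in $R$. A word of $R$ is determined by its bits, so $\rho_1=\rho_2$. By symmetry, assume that this word contains no $b$. Since $P_2(\rho)=P_2(\rho_2)$, neither does $\rho$. Then $\rho=P_1(\rho)=P_1(\rho_1)=\rho_1$ is good, a contradiction.
\end{itemize}

Now let $s\in\{0,1\}^*$ have length at least $t$. It is bad and $sc$ is good, so agent 3 cannot tell at $s$. As in Theorem~\ref{thm_two_lower}, agent 2 cannot tell if the $t$-th last bit is $0$, and agent 1 cannot tell if it is $1$. By Lemma~\ref{lem_forced}, the first observer needs $2^t$ states.
\end{proof}

\section{Arbitrary Plants}

We now let $L$ be any regular language, and write $\mu=\min(p,m)$.

\subsection{From $pm$ bits to $O(p+m)$ bits}

The subset construction for $P_i(L-K)$ stores a set of pairs of states, which we can view as a bipartite graph. Because $K\subseteq L$, a spanning forest of this graph carries all the relevant information, and so do the degrees of that forest.

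\begin{theorem}
\label{thm_upper}
For all $n,p,m\ge1$,
$$M_n(p,m)\le\min\Big\{1.86\,(p+m),\ \ p+m+\mu\log\frac{6(p+m)}{\mu}\Big\}.$$
The canonical solution has observers within this bound.
\end{theorem}
\begin{proof}
Let $K_k$ and $L_l$ be the languages accepted from state $k$ of $A_K$ and from state $l$ of $A_L$. If a single word leads the two automata to $k$ and $l$, then $K_k\subseteq L_l$.

Fix an agent $i$. For $\sigma\in\Sigma_i^*$, let $E(\sigma)$ be the nonempty set of pairs $(k,l)$ reached by words of $P_i^{-1}(\sigma)$. Define the {\em type} of $\sigma$ as $(S,T,D)$, where $S$ and $T$ are the sets of first and second components of these pairs, and
$$D=\bigcup_{(k,l)\in E(\sigma)}(L_l-K_k).$$
For $\tau\in\Sigma_i^*$, we have $\sigma\tau\in P_i(K)$ iff $\tau\in P_i(\bigcup_{k\in S}K_k)$, and $\sigma\tau\in P_i(L-K)$ iff $\tau\in P_i(D)$. So the type of $\sigma$ determines the canonical answer on every extension of $\sigma$. By the Myhill--Nerode theorem, it suffices to count types.

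Fix $S$ and $T$, of sizes $x,y\ge1$. For each $D$ that occurs with them, choose a word $\sigma$ of type $(S,T,D)$. Choose also a forest $F_D\subseteq E(\sigma)$ with the same connected components as the bipartite graph $E(\sigma)$ on $S$ and $T$. No vertex is isolated, so the number $r$ of edges of $F_D$ satisfies $\max(x,y)\le r\le x+y-1$.

Given a word $\rho$, assign to each vertex $v$ the value $[v\cdot\rho]$. On every edge $(k,l)$ of $E(\sigma)$ we have $[k\cdot\rho]\le[l\cdot\rho]$. Hence $\rho\notin D$ iff the values agree along all edges of $E(\sigma)$, which holds iff they agree along all edges of $F_D$. Now give the edges of $F_D$ arbitrary positive integer weights $\omega$, and let $\deg_\omega(v)$ be the total weight at $v$. Then
$$\sum_{l\in T}\deg_\omega(l)\,[l\cdot\rho]-\sum_{k\in S}\deg_\omega(k)\,[k\cdot\rho]
=\sum_{(k,l)\in F_D}\omega(k,l)\big([l\cdot\rho]-[k\cdot\rho]\big)$$
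is positive iff $\rho\in D$. So the vector of weighted degrees determines $D$, and with it the chosen forest $F_D$. It then determines $\omega$ as well, as we see by removing leaves one at a time.

Consider the weightings of total weight $j=2x+y-2$. A forest with $r$ edges has $\binom{j-1}{r-1}$ of them. This is at least $\binom{j-1}{x-1}$, because $x-1\le r-1\le(j-1)-(x-1)$. The degrees are positive and sum to $j$ on each side, so there are at most $\binom{j-1}{x-1}\binom{j-1}{y-1}$ degree vectors. Dividing, we find that the number of sets $D$ is at most $\binom{j-1}{y-1}\le\binom{2x+y}{y}$. The number of types is therefore at most
\begin{equation}
\label{eq_types}
\sum_{x=1}^m\sum_{y=1}^p\binom mx\binom py\binom{2x+y}{y}.
\end{equation}

Let $\varphi=(1+\sqrt5)/2$. By the binomial theorem, $\binom{2x+y}{y}\le\varphi^y(1+1/\varphi)^{2x+y}=\varphi^{2(x+y)}$. So~(\ref{eq_types}) is at most $(1+\varphi^2)^{p+m}\le2^{1.86(p+m)}$.

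The sum~(\ref{eq_types}) is also at most $2^{p+m}\binom{2m+p}{p}$. Exchanging the roles of $x$ and $y$ in the count bounds the number of types by $2^{p+m}\binom{2p+m}{m}$. One of these two binomial coefficients is at most $\binom{2(p+m)}{\mu}\le(6(p+m)/\mu)^\mu$.
\end{proof}

The count of types does not use OCT. It shows that, for any $K\subseteq L$ given by DFAs with $m$ and $p$ states, every projection of $L-K$ has a DFA with at most $3.62^{p+m}$ states.

\subsection{A lower bound for every solution}

One might hope that $p+m+O(1)$ bits suffice, as if an observer could keep one set of states of $A_K$ and one set of states of $A_L$. The next theorem shows that every solution may need more.

\begin{theorem}
\label{thm_lower}
For $n\ge2$ and $p,m\ge55$,
$$M_n(p,m)\ge p+m+0.18\,\mu-110,$$
already over an alphabet that does not depend on $p$ and $m$.
\end{theorem}
\begin{proof}
We use two agents, and force the first to maintain three shift registers, of lengths $t_1,t_2,t_3\ge1$ to be chosen later.

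\medskip\noindent\underline{The registers.}
Register $h$ has a set $Z_h$ of {\em tests}, a {\em default} $Z_h^0\subseteq Z_h$, and some {\em tokens}. Each token $e$ comes with two sets $e^K\subseteq e^L\subseteq Z_h$, and we put $D_e=e^L-e^K$.
\begin{itemize}
\item Register 1 has one test, default $Z_1^0=Z_1$, and one token, with $e^K=\emptyset$ and $e^L=Z_1$.
\item Register 2 has one test, default $Z_2^0=\emptyset$, and one token, with $e^K=\emptyset$ and $e^L=Z_2$.
\item Register 3 has $Z_3=I\cup J$, for disjoint sets with $|I|=4$ and $|J|=5$. Its default is $I\cup\{j_0\}$ for a fixed $j_0\in J$. For each $(i,j)\in I\times J$ it has a token with $e^K=I-\{i\}$ and $e^L=I\cup\{j\}$, so that $D_e=\{i,j\}$.
\end{itemize}
A {\em value} of register $h$ is a set $v\subseteq Z_h$ such that both $v$ and $Z_h-v$ are (possibly empty) unions of sets $D_e$. Let $V_h$ be the set of values. Then $|V_1|=|V_2|=2$ and $|V_3|=(2^4-2)(2^5-2)+2=422$.

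\medskip\noindent\underline{The instance.}
We regard tests and values as letters, distinct for distinct registers, and write $Z$ and $V$ for the sets of all tests and all values. Both agents see these letters. Each of the $22$ tokens $e$ also gives two {\em markers}: $a_e$, seen only by agent 1, and $b_e$, seen only by agent 2.

All words of $V^*Z$ belong to both $K$ and $L$. The only other candidates for membership are the words
$$u\,a_e\,v\,u'\,z\quad\mbox{with }D_e\subseteq v,\qquad\qquad u\,b_e\,v\,u'\,z\quad\mbox{with }D_e\subseteq Z_h-v,$$
where $e$ is a token of register $h$, $v\in V_h$, $z\in Z_h$ and $u,u'\in V^*$. Call a candidate {\em ripe} if $u'$ contains exactly $t_h-1$ letters of $V_h$. A ripe candidate is in $K$ iff $z\in e^K$, and in $L$ iff $z\in e^L$. An unripe candidate is in both languages if $z\in Z_h^0$, and in neither otherwise. Thus $K\subseteq L$, and the bad words are the ripe candidates with $z\in D_e$.

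\medskip\noindent\underline{OCT and the size of observers.}
A word of $L$ has at most one marker, so an agent that sees a marker knows the whole word and can tell. Consider an unmarked word $uz$ with $z\in Z_h$. If $u$ has fewer than $t_h$ letters from $V_h$, both agents can tell. Otherwise let $v$ be the $t_h$-th last of these letters. Agent 1 cannot tell iff inserting some $b_e$ before $v$ gives a bad word, that is, iff $z\in D_e\subseteq Z_h-v$ for some $e$. By the definition of a value, this holds iff $z\notin v$. In the same way, agent 2 cannot tell iff $z\in v$. So OCT holds, and by Lemma~\ref{lem_forced} every solution has $f_1(uz)=U$ iff $z\notin v$.

Take two distinct words of $V_1^{t_1}V_2^{t_2}V_3^{t_3}$. For some $h$ and $j$, their $j$-th letters from $V_h$ are different values $v,v'$. Append $j-1$ letters of $V_h$, and then a test that lies in exactly one of $v,v'$. The function $f_1$ distinguishes the resulting words. Hence its observer has at least $2^{t_1+t_2}\,422^{t_3}$ states.

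\medskip\noindent\underline{The size of the automata.}
The DFA for $K$ has an initial state, an accepting state, a dead state, one state for each of the $44$ markers, and one default state per register. This makes $50$ states. In addition it has counting states $(h,H,j)$, where $0\le j<t_h$ and $H$ ranges over the sets $e^K$ of register $h$ that differ from $Z_h^0$. The transitions are as follows, and all others go to the dead state.
\begin{itemize}
\item The initial state loops on $V$, moves to the accepting state on $Z$, and moves on each marker to that marker's state.
\item The state of $a_e$ or $b_e$, on a value $v$ permitted after that marker, moves to $(h,e^K,0)$ if $e^K\ne Z_h^0$, and to the default state of register $h$ otherwise.
\item The default state of register $h$ loops on $V$ and moves to the accepting state on $Z_h^0$.
\item The state $(h,H,j)$ loops on $V-V_h$. If $j<t_h-1$, it moves to $(h,H,j+1)$ on $V_h$ and to the accepting state on $Z_h^0$. If $j=t_h-1$, it moves to the default state of register $h$ on $V_h$ and to the accepting state on $H$.
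\end{itemize}
The three registers have $1$, $0$ and $4$ sets $H$, so this DFA has $50+t_1+4t_3$ states. Using $e^L$ in place of $e^K$ gives a DFA for $L$. Now the registers have $0$, $1$ and $4$ sets $H$, so it has $50+t_2+4t_3$ states.

Choose $t_3=\lfloor(\mu-51)/4\rfloor$, $t_1=m-50-4t_3$ and $t_2=p-50-4t_3$. All three are positive, and $t_3\ge(\mu-54)/4$. Since $\log(422/256)>0.72$, the memory is at least
$$t_1+t_2+t_3\log422=p+m-100+t_3\log\frac{422}{256}\ \ge\ p+m+0.18\,\mu-110.$$
\end{proof}

Together, Theorems~\ref{thm_upper} and~\ref{thm_lower} give $M_n(p,m)=\Theta(p+m)$ for $n\ge2$ and $p,m\ge55$, uniformly in $n$. In the same range they give $M_n(p,m)=(1+o(1))(p+m)$ whenever $\mu/(p+m)\to0$.

\section{Related Work}

The closest work is~\cite{TR}, from which we take the OCT condition, the notion of a solution and the canonical observers. That paper supports its expectation about synthesis by analogy with the results of Tsitsiklis~\cite{Tsitsiklis} and of Rudie and Willems~\cite{RW}, who show that supervisors under partial observation cannot be constructed in polynomial time. Masopust~\cite{Masopust} later proved a tight exponential bound for infimal observable superlanguages. A superpolynomial lower bound for OCT observers is therefore not a surprise. Our contribution is the rate of growth, and the way it depends on the plant and on the agents. The device of asking for the $t$-th last letter is the standard example for the cost of determinization.

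The state complexity of a single projection is known exactly, by work of Wong~\cite{Wong} and of Jir\'askov\'a and Masopust~\cite{JM}. Those results concern one prescribed language. They do not bound the best solution from below, as the example after Theorem~\ref{thm_two} shows. Applied to the product automaton for $L-K$, they give an exponent of order $pm$. Hoffmann~\cite{Hoffmann} shows that projection needs no additional states when every erased letter commutes with every retained one. With two agents and an unrestricted plant, the private letters of different agents commute in the minimal DFA, but they need not commute with the shared letters. Theorem~\ref{thm_two} places the cost of observers in this setting strictly between the commuting and the general cost of projection.

Maximal bicliques have been counted in terms of the number of vertices by Prisner~\cite{Prisner}. Sch\"utt~\cite{Schuett} bounds their number by $O(2^{\sqrt{E}})$ in a bipartite graph with $E$ edges. Neither bound yields Lemma~\ref{lem_count}, where $m$ limits the number of distinct unions and the edges can be far more numerous. The branching step in that lemma is the container idea of~\cite{KW}; the part specific to our problem is Lemma~\ref{lem_dense}. The count in Theorem~\ref{thm_upper} was suggested by Postnikov's treatment of root polytopes of bipartite graphs~\cite{Postnikov}, where forests and their degree vectors describe triangulations.

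Other work on decentralized observation varies the rule that combines the local answers. Ritsuka and Rudie~\cite{RR} compare such rules by graph morphisms, and Yin~\cite{Yin} proves that solvability is undecidable for the exclusive-or rule. Those papers concern the existence of solutions, whereas we assume that one exists and ask for its size.

\section{Conclusions}

Under OCT, two agents watching an unrestricted plant need $(1+o(1))\sqrt{2m}$ bits in the worst case, and three or more need $m-O(1)$. For general plants with $p,m\ge55$ and at least two agents, the bound of $pm+m$ bits can be lowered to $\Theta(p+m)$ and no further. We have not determined the leading constant when $p=m$, which lies between $1.09$ and $1.86$. For unrestricted plants, it also remains open which families of alphabets without a join tree admit observers with $O(\sqrt m)$ bits.

\end{document}
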